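# The topology of control sets of linear systems on Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a connected Lie group with finite semisimple center and radical $R$. We prove that, for a linear control system on $G$ satisfying the Lie algebra rank condition, the interior of a control set is either empty or diffeomorphic to the product of a compact subgroup of $G$ and a Euclidean space. The compact factor is determined by a parabolic subgroup of $G/R$, and every parabolic subgroup occurs. The same description holds, in an arbitrary connected Lie group, for every connected open subsemigroup having the identity in its closure. For control sets the assumption on the center cannot be dropped: every connected finite polyhedron is a retract of a control set on the universal covering of $\mathrm{SO}_0(2,d)$, for a suitable $d$.

## 1 Introduction

A linear control system on a Lie group has right-invariant control vector fields and a drift whose flow consists of automorphisms [5]. The place of these systems in nonlinear control comes from a theorem of Jouan [13]: a transitive control-affine system whose vector fields are complete and generate a finite-dimensional Lie algebra is equivalent to a linear system on a Lie group or a homogeneous space.

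With bounded inputs a linear system is often not controllable, and one studies its control sets instead. On $\mathbb R^n$, under the Kalman condition and with a convex control range, exactly one of them has nonempty interior, and it is convex. On Lie groups there are criteria for such a control set to be unique, open, closed or bounded [4, 9]. For locally controllable systems on semisimple groups with finite center, Ayala, Da Silva, Jouan and Zsigmond [3] showed that there can be several, each contained in a right translate of the one around the identity. These results locate the control sets but leave their shape undetermined.

Here we determine their interiors up to diffeomorphism. Assume that $G$ is connected with finite semisimple center, which includes all solvable groups, all matrix groups and the groups of [3]. Assume also the Lie algebra rank condition; local controllability is not needed. Our main result (Theorem 3.4) is that every control set $\mathcal C$ with nonempty interior satisfies
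$$\operatorname{int}\mathcal C\cong K\times\mathbb R^{\dim G-\dim K}.$$
The group $K$ is a maximal compact subgroup of the preimage of a connected parabolic subgroup of $G/R$, which can be read off from the reachable set. Every parabolic subgroup is realized, so the list is exact. In particular, on a solvable group $\operatorname{int}\mathcal C$ is diffeomorphic to the group. On a semisimple group, the system is controllable exactly when $\operatorname{int}\mathcal C$ has the homotopy type of the group. Without the assumption on the center the theorem fails, even for fully actuated systems on simple groups (Theorem 4.1).

The proof also extends the Cartan–Iwasawa–Malcev theorem to semigroups. In any connected Lie group, a connected open subsemigroup with the identity in its closure is diffeomorphic to a product of the same kind (Theorem 3.2). This applies to the interior of the reachable set of every invariant system satisfying the rank condition. The closest earlier result is due to San Martin and Santana [20]. For semigroups with interior points generated by one-parameter semigroups, in a semisimple group with finite center, they obtained the homotopy type from the flag type of San Martin and Tonelli [21]. Theorem 3.2 gives the diffeomorphism type, and it requires neither semisimplicity, finite center nor infinitesimal generation.

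The main difficulty is that, in the presence of a radical, the reachable set may have too few symmetries to be described by flag types (Section 4.1). We therefore enlarge it in finitely many steps. Each step increases its group of symmetries and preserves the diffeomorphism types of both the reachable set and the control set. When the process stops, the quotient by the symmetry group is a Euclidean space.

Section 2 gathers the material on linear systems, differential topology, Lie groups and open semigroups. Section 3 carries out the enlargement and proves the main theorems. Section 4 gives two examples, which show that the enlargement and the assumption on the center are both needed.

**Notations:** Throughout, $G$ is a connected Lie group with identity $e$, Lie algebra $\mathfrak g$ and radical $R$, and $\pi:G\to G/R$ is the projection. Lie algebras are denoted by the corresponding gothic letters. Lie subgroups need not be closed, and they carry their Lie topology. The base point of a homogeneous space is $o$, and $\cong$ means diffeomorphic.

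## 2 Preliminaries

### 2.1 Linear control systems

Let $\mathcal X$ be a vector field on $G$ whose flow $(\varphi_t)$ consists of automorphisms, and let $Y^1,\dots,Y^m$ be right-invariant vector fields. We consider
$$\dot g=\mathcal X(g)+\sum_{j=1}^m u_jY^j(g).\tag{$\Sigma_G$}$$
The controls are measurable, locally bounded, and take values in a set $\Omega\subset\mathbb R^m$, bounded or not, with $0\in\operatorname{int}\Omega$. The solutions satisfy $\phi(t,g,u)=\phi(t,e,u)\varphi_t(g)$. The flow induced on $G/R$ is also written $\varphi_t$.

Let $\mathcal A_\tau(x)$ be the set of points reachable from $x$ at time $\tau$. Put $\mathcal A(x)=\bigcup_{\tau>0}\mathcal A_\tau(x)$ and $\mathcal A^*(x)=\{y: x\in\mathcal A(y)\}$. The *Lie algebra rank condition* (LARC) says that no proper subalgebra invariant under all $(d\varphi_t)_e$ contains $Y^1,\dots,Y^m$.

From now on, *control set* means control set with nonempty interior. These are the sets $\mathcal C$ with nonempty interior that are maximal with the property that $\mathcal C\subset\operatorname{cl}\mathcal A(y)$ for all $y\in\mathcal C$ ([7], Proposition 3.2.4). Every nonempty open set with this property lies in a control set.

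### 2.2 Cells and expansions

A *cell* is a manifold diffeomorphic to some $\mathbb R^k$, $k\geq0$. Principal bundles over a cell are trivial. We use the Brown–Stallings theorem [6, 18], which Wilson [22] applied to domains of attraction.

**2.1 Theorem:** *If every compact subset of a second countable smooth manifold lies in an open subset which is a cell, then the manifold is a cell.*

For open subsets $U\subset V$ of a manifold, we write $U\preceq V$ if for every compact $F\subset U$ there is a diffeomorphism $U\to V$ equal to the identity on $F$. This relation is transitive. If $U\preceq V$ and $U\cong K\times\mathbb R^k$ with $K$ compact, then taking $F=K\times\{0\}$ shows that the inclusion $U\subset V$ is a homotopy equivalence.

The next lemma is a form of the classical monotone union argument. It holds equally for right actions.

**2.2 Lemma:** *Let $G$ act smoothly on a manifold and let $U$ be an open subset. Let $T\subset G$ be a connected set with $e\in T$ and $TU\subset U$, and let $b\in T$. Then:*

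*(i) for every compact $F\subset U$, some diffeomorphism of $U$ agrees with $b$ on $F$;*

*(ii) $U\preceq\bigcup_{n\geq0}b^{-n}U$.*

**Proof:** (i) The set $\{g: gF\subset U\}$ is open and contains $T$, so it contains a smooth path $\gamma$ from $e$ to $b$. Multiply the time-dependent vector field generating $\gamma(t)$ by a function with compact support in $U$ which equals $1$ near $\bigcup_t\gamma(t)F$. The time-one map of the new field is the required diffeomorphism.

(ii) The sets $U_n=b^{-n}U$ increase; call their union $V$. Let $E\subset U_n$ be compact, and let $h$ be a diffeomorphism of $U$ that agrees with $b$ on $b^nE$. Then $b^{-n-1}hb^n:U_n\to U_{n+1}$ is the identity on $E$. Thus $U_n\preceq U_{n+1}$.

Choose increasing sequences of compact sets $F_n\subset U$ and $E_n\subset U_n$ whose interiors cover $U$ and $V$ respectively, with $F_0$ containing a prescribed compact set. Put $\Phi_0=\mathrm{id}_U$ and $\Phi_{n+1}=h_n\Phi_n$, where $h_n:U_n\to U_{n+1}$ is a diffeomorphism equal to the identity on $\Phi_n(F_n)\cup E_n$. Then $\Phi_{n+1}=\Phi_n$ on $F_n$ and $\Phi_{n+1}^{-1}=\Phi_n^{-1}$ on $E_n$. Both sequences are locally eventually constant, so their limits are mutually inverse smooth maps between $U$ and $V$. The first is the identity on $F_0$. $\Box$

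### 2.3 Lie theory

The group $G$ has *finite semisimple center* if all its connected semisimple Lie subgroups have finite center [1]. This property passes to connected Lie subgroups, and it implies that $G/R$ has finite center.

By the Cartan–Iwasawa–Malcev theorem [12], the maximal compact subgroups of a connected Lie group are connected and conjugate, and the group is diffeomorphic to the product of any of them with a cell. We need the following consequence.

**(M)** *If $L$ is a closed subgroup of a connected Lie group $Q$ and $Q/L$ is a cell, then $L$ is connected and its maximal compact subgroups are maximal compact in $Q$.*

Indeed, $Q\cong Q/L\times L$. So maximal compact subgroups $K\subset K'$ of $L$ and $Q$ are homotopy equivalent closed connected manifolds, and they have the same dimension.

A *connected parabolic subgroup* of $G/R$ is a connected Lie subgroup whose Lie algebra is parabolic. It is closed, and $G/R$ itself is allowed. If $r$ is the real rank of $G/R$, these subgroups form $2^r$ conjugacy classes, and a strictly increasing chain of them has at most $r+1$ terms ([16], Chapter VII). For such a subgroup $P$, let $K_P$ be a maximal compact subgroup of $\pi^{-1}(P)$, and define
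$$M_P:=K_P\times\mathbb R^{\dim G-\dim K_P}.$$

Given $a\in G$, let $\mathfrak g^+$, $\mathfrak g^0$ and $\mathfrak g^-$ be the sums of the real generalized eigenspaces of $\operatorname{Ad}(a)$ for the eigenvalues of modulus $>1$, $=1$ and $<1$. These spaces and $\mathfrak g^{+,0}=\mathfrak g^+\oplus\mathfrak g^0$ are subalgebras. The corresponding connected subgroups are $G^+$, $G^0$, $G^-$ and $G^{+,0}$. The elements of $\mathfrak g^\pm$ are ad-nilpotent, $G^\pm=\exp\mathfrak g^\pm$, and $a^nga^{-n}\to e$ as $n\to+\infty$ for $g\in G^-$.

**2.3 Lemma:** *Let $Q\supset G^{+,0}$ be a closed connected subgroup normalized by $a$, and define $\psi(gQ)=aga^{-1}Q$. Then:*

*(i) $G^-o$ is open in $G/Q$, and $\psi^n\to o$ uniformly on its compact subsets;*

*(ii) $P=\pi(Q)$ is a connected parabolic subgroup, and the maximal compact subgroups of $Q$ are maximal compact in $\pi^{-1}(P)$.*

**Proof:** (i) The orbit is open because $\mathfrak g^-+\mathfrak q=\mathfrak g$. Each of its points tends to $o$ under $\psi$. The convergence is locally uniform because $(d\psi)_o$ has spectral radius less than $1$.

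(ii) The image of $\mathfrak g^{+,0}$ in $\mathfrak g/\mathfrak r$ is the parabolic subalgebra defined by the hyperbolic part of $\operatorname{Ad}(\pi(a))$. Hence the larger subalgebra $\mathfrak p$ is parabolic.

Next, $R=R^-R^{+,0}$ (compare [8]). To see this, note that the two factors generate $R$. So $R=R^-R'R^{+,0}$, where $R'$ is the commutator subgroup, and induction on the derived length applies.

Consequently the $\psi$-invariant closed submanifold $\pi^{-1}(P)/Q=Ro$ lies in $G^-o$. By (i), each of its compact subsets lies in the image under some $\psi^{-n}$ of one of its coordinate balls around $o$. It is a cell by Theorem 2.1, and (M) applies. $\Box$

**2.4 Lemma:** *Let $Y\in\mathfrak g$ be such that $\operatorname{ad}(Y)$ has purely imaginary spectrum. Then $Y$ is a limit of elements with the same property whose images in $\mathfrak g/\mathfrak r$ are semisimple.*

**Proof:** Fix a Levi subalgebra $\mathfrak s$ and write $Y=E+N+Z$, where $Z\in\mathfrak r$ and $E+N$ is a Jordan decomposition in $\mathfrak s$. The semisimple part $E$ is elliptic, so it has imaginary spectrum in every representation of $\mathfrak s$. We may assume $N\neq0$.

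By the Jacobson–Morozov theorem in the centralizer of $E$, there is an $\mathfrak{sl}_2$-triple $(N,H,N')$ commuting with $E$. For $\varepsilon>0$ the element $E+N-\varepsilon N'$ is elliptic. On each composition factor of the $\mathfrak g$-module $\mathfrak g_{\mathbb C}$, the element $Z$ acts as a scalar. This scalar is imaginary, since $Y$ and $E+N$ have imaginary spectrum there. Thus the elements $Y-\varepsilon N'$ have the required properties. $\Box$

### 2.4 Open semigroups

For an open set $U\subset G$, put
$$\Gamma(U)=\{g\in G: Ug\subset U\}.$$
This semigroup is closed, since its elements are the $g$ for which $R_{g^{-1}}:y\mapsto yg^{-1}$ maps the closed set $G\setminus U$ into itself. The same holds for left translations. We denote by $Q(U)$ the identity component of the closed group $\{g: Ug=U\}$.

For an open subsemigroup $S\subset G$ and $a\in S$, consider the increasing union
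$$\mathcal O(S,a)=\bigcup_{n\geq0}Sa^{-n}.$$
This open set $\mathcal O$ contains $e$ and satisfies $S\mathcal O\subset\mathcal O$ and $\mathcal Oa=\mathcal O$. Moreover,
$$a^{-n}ga^n\in\mathcal O\ \text{ for all large }n\quad\Longrightarrow\quad g\in\Gamma(\mathcal O).\tag{1}$$
Indeed, if $y\in\mathcal O$ then $ya^n\in S$ for large $n$, and $yg=(ya^n)(a^{-n}ga^n)a^{-n}\in\mathcal O$.

Case (B) of the next proposition is the semigroup form of results of Da Silva [8, 9] and Ayala and Da Silva [1], which rely on a lemma of San Martin [19]. We include a proof, along the same lines, because we also need case (A).

**2.5 Proposition:** *Let $S$ be an open subsemigroup of $G$ and let $a\in S$. Assume one of the following:*

*(A) $\operatorname{Ad}(a)$ induces a semisimple automorphism of $\mathfrak g/\mathfrak r$;*

*(B) $G$ has finite semisimple center and $a=\exp X$ for some $X\in\mathfrak g$.*

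*Then $G^{+,0}\subset Q(\mathcal O(S,a))$.*

**Proof:** Write $\mathcal O=\mathcal O(S,a)$ and $Q=Q(\mathcal O)$. The element $a$ normalizes $Q$, and (1) gives $G^+\subset Q$.

We first prove a claim. Let $\mathfrak h$ be an $\operatorname{Ad}(a)$-invariant subalgebra, and let $\mathfrak j\subset\mathfrak q$ be an invariant ideal of $\mathfrak h$. *If the class of $Y\in\mathfrak h$ in $\mathfrak h/\mathfrak j$ has a bounded $\operatorname{Ad}(a)$-orbit, then $Y\in\mathfrak q$.* In fact, $\operatorname{Ad}(a)^{-n}Y\in Y_n+\mathfrak j$ with $Y_n\in\mathfrak h$ bounded. Since $\mathfrak j$ is an ideal of $\mathfrak h$,
$$a^{-n}\exp(tY)a^n\in\exp(tY_n)\,Q\subset\mathcal O$$
for all $n$ and all small $|t|$. By (1), $\exp(tY)\in\Gamma(\mathcal O)$ for small $t$ of both signs, which proves the claim.

Let $\mathfrak h_0\supset\mathfrak h_1\supset\cdots$ be the derived series of the radical $\mathfrak h_0$ of $\mathfrak g^0$. Suppose that $\mathfrak h_{i+1}\subset\mathfrak q$. Then $\mathfrak j=\mathfrak h_i\cap\mathfrak q$ is an invariant ideal of $\mathfrak h_i$. If $\mathfrak h_i/\mathfrak j$ were nonzero, it would contain a nonzero bounded orbit, because all eigenvalues have modulus one. This would contradict the claim. Descending induction gives $\mathfrak h_0\subset\mathfrak q$.

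In case (A), $\mathfrak g^0/\mathfrak h_0$ is a subquotient of $\mathfrak g/\mathfrak r$. All its orbits are bounded, and the claim gives $\mathfrak g^0\subset\mathfrak q$.

In case (B), $X\in\mathfrak g^0$. Let $H_0$ be the radical of $G^0$. The group $G^0/H_0$ is semisimple with finite center, and the image of $S\cap G^0$ in it is an open semigroup. By Lemma 2.4 applied to $\mathfrak g^0$, this semigroup contains an element $k$ of a compact subgroup. Choose $n\geq2$ with $k^n$ close to the identity. The semigroup then contains both $k^{1-n}$ and $k^{n-1}$, so it is a neighborhood of the identity and equals $G^0/H_0$. Hence $G^0\subset SH_0\subset\mathcal O$, and (1) gives $G^0\subset Q$. $\Box$

Following Hille and Zorn [11], who studied the case of the plane, we call an open subsemigroup *angular* if its closure contains the identity. We use the standard accessibility theorem [15, 17]: if a subset of $\mathfrak g$ generates $\mathfrak g$, then the semigroup generated by the corresponding one-parameter semigroups has interior points arbitrarily close to $e$.

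A linear system produces an angular semigroup by the passage to an invariant system, as in [14, 3]. Let $\widehat G=G\rtimes\mathbb R$, with product $(g,t)(h,s)=(g\varphi_t(h),t+s)$. We identify $G$ with $G\times\{0\}$ and define $X\in\widehat{\mathfrak g}$ by $\exp(tX)=(e,t)$. The group $\widehat G$ acts on $G$ by $(g,t)\cdot y=g\varphi_t(y)$, and the system acts through the semigroup
$$\mathcal S=\{(\phi(t,e,u),t): t\geq0,\ u\text{ a control}\}.$$

**2.6 Lemma:** *Under the LARC, $S=\operatorname{int}\mathcal S$ is a connected angular semigroup. If $\mathcal C$ is a control set and $x\in\operatorname{int}\mathcal C$, then*
$$x\in S\cdot x=\mathcal A(x),\qquad S^{-1}\cdot x=\mathcal A^*(x),$$
$$\mathcal C=\operatorname{cl}\mathcal A(x)\cap\mathcal A^*(x),\qquad\operatorname{int}\mathcal C=\mathcal A(x)\cap\mathcal A^*(x).$$

**Proof:** The elements $X+\sum u_jY^j$, $u\in\Omega$, generate $\widehat{\mathfrak g}$, so $S$ is angular. The sets $S\mathcal S$ and $\mathcal SS$ are open, hence contained in $S$. Since $\mathcal S$ is path connected and contains the identity, any $s,s'\in S$ are both joined to $ss'$ inside $S$.

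Let $y\in\mathcal C$ and $z\in\operatorname{int}\mathcal C$. The open set $S^{-1}\cdot z$ meets $\mathcal C\subset\operatorname{cl}\mathcal A(y)$, so it meets $\mathcal A(y)$. Thus $z\in S\cdot y$. Taking $y=z=x$ gives the first line. The second line follows from the same relation, the maximality of $\mathcal C$, and the openness of $S^{\pm1}\cdot x$. $\Box$

## 3 The topology of control sets

We begin with the enlargement process. It uses the semigroups $\Gamma(U)$. For the reachable set of a linear system, this semigroup was introduced by Ayala and Da Silva [2].

**3.1 Lemma (Fundamental Lemma):** *Let $S$ be a connected angular semigroup in $G$, and let $a\in S$ satisfy (A) or (B). There are open sets*
$$\mathcal O(S,a)=\mathcal O_0\subset\mathcal O_1\subset\dots\subset\mathcal O_l=\mathcal O$$
*with $S\mathcal O_j\subset\mathcal O_j$ and $\mathcal O_ja=\mathcal O_jG^{+,0}=\mathcal O_j$, such that the following holds for $Q=Q(\mathcal O)$.*

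*(i) For $j<l$ there are a connected set $T_j\subset\Gamma(\mathcal O_j)\cap Q$ containing $e$ and an element $\sigma_j\in T_j$ with $\mathcal O_{j+1}=\bigcup_{n\geq0}\mathcal O_j\sigma_j^{-n}$.*

*(ii) For every compact $F\subset\mathcal O$ there is an element $\delta$ of the group generated by $a,\sigma_0,\dots,\sigma_{l-1}$ with $F\delta\subset S$.*

*(iii) $\mathcal O/Q$ is a cell, and it is relatively compact in $G/Q$.*

*(iv) If $G$ has finite semisimple center, then $T_j\subset G^-$ for all $j$, and $\operatorname{cl}\mathcal O\subset G^-Q$.*

**Proof:** The set $\mathcal O_0$ is connected, and it has the stated invariance properties by Proposition 2.5. Suppose that a connected $\mathcal O_j$ with these properties has been constructed. Put $\Gamma=\Gamma(\mathcal O_j)$ and $Q_j=Q(\mathcal O_j)$. We stop if $o$ is an isolated point of $\Gamma/Q_j$.

**Step 1:** *If $o$ is not isolated, there is a set $\mathcal O_{j+1}$ with $Q(\mathcal O_{j+1})\supsetneq Q_j$.*

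The set $W=\{Y\in\mathfrak g:\exp(\mathbb R_+Y)\subset\Gamma\}$ is a convex cone, by the Trotter product formula. It contains $\mathfrak q_j$ and is invariant under $\operatorname{Ad}(Q_j)$ and $\operatorname{Ad}(a)^{\pm1}$.

By assumption, a linear complement of $\mathfrak q_j$ contains nonzero vectors $Y_k\to0$ with $\exp Y_k\in\Gamma$. We may suppose that $Y_k/|Y_k|\to Y_\infty$. For $t\geq0$,
$$\exp(tY_\infty)=\lim_k\,(\exp Y_k)^{\lfloor t/|Y_k|\rfloor}\in\Gamma.$$
Hence $W\neq\mathfrak q_j$.

Since $W$ contains the subspace $\mathfrak g^{+,0}$, we have $W=W^-+\mathfrak g^{+,0}$ with $W^-=W\cap\mathfrak g^-$. Let $\mathfrak n\subset\mathfrak g^-$ be the subalgebra generated by $W^-$, and put
$$\mathfrak q'=\mathfrak n\oplus\mathfrak g^{+,0}.$$
The span of $W$ is invariant under $\operatorname{ad}(\mathfrak g^{+,0})$, so $[W^-,\mathfrak q']\subset\mathfrak q'$. Therefore $[\mathfrak n,\mathfrak q']\subset\mathfrak q'$, and $\mathfrak q'$ is a subalgebra. Let $N\subset Q'$ be the connected Lie subgroups with Lie algebras $\mathfrak n\subset\mathfrak q'$. Then $a$ normalizes $Q'$, and $Q'\supsetneq Q_j$.

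The semigroup $T\subset\Gamma\cap N$ generated by $\exp W^-$ is connected and has nonempty interior in $N$. Choose a point $\exp Y$ of this interior, with $Y\in\mathfrak n$. The multiplication map $N\times G^{+,0}\to Q'$ is open. So $\exp Y$ belongs to the open subsemigroup $S'$ of $Q'$ defined as the interior of $\Gamma\cap Q'$ in $Q'$. Note that $\operatorname{ad}(Y)$ is nilpotent.

If $G$ has finite semisimple center, put $\sigma_j=\exp Y$ and $T_j=T$. Otherwise, apply Lemma 2.4 in $\mathfrak q'$ to obtain $Y'$ so close to $Y$ that the exponential of the segment $[Y,Y']$ lies in $S'$. In that case put $\sigma_j=\exp Y'$ and $T_j=T\cup\exp[Y,Y']$.

In both cases Proposition 2.5 applies to the group $Q'$, the semigroup $S'$ and the element $\sigma_j$. All eigenvalues of $\operatorname{Ad}(\sigma_j)$ on $\mathfrak q'$ have modulus one, so it gives $Q'=\bigcup_nS'\sigma_j^{-n}$. As $\mathcal O_jS'\subset\mathcal O_j$, we obtain
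$$\mathcal O_{j+1}:=\mathcal O_jQ'=\bigcup_{n\geq0}\mathcal O_j\sigma_j^{-n}.$$
This set is open and connected, it has the required invariance properties, and $Q(\mathcal O_{j+1})\supset Q'\supset T_j$. This completes Step 1.

The dimension of $Q_j$ increases at each step, so the process stops at some $\mathcal O=\mathcal O_l$. Property (i) holds by construction. For (ii), a power of $\sigma_{l-1}$ moves $F$ into $\mathcal O_{l-1}$, and so on, until a power of $a$ moves it into $S$. Note that $\mathcal O\delta=\mathcal O$ for every $\delta$ in the group appearing in (ii).

**Step 2:** *The final set satisfies (iii) and (iv).*

Put $C=\mathcal O/Q$. We may assume $Q\neq G$. Because $S$ is open,
$$S\operatorname{cl}\mathcal O\subset\mathcal O.\tag{2}$$
Choose a closed coordinate ball $B\subset C\cap G^-o$ around $o$ whose boundary misses $\Gamma(\mathcal O)/Q$.

Let $gQ\in\partial B$. Since $g\notin\Gamma(\mathcal O)$, there is $z\in\mathcal O$ with $zg\notin\mathcal O$. Take $s\in S$ so close to $e$ that $y=s^{-1}z\in\mathcal O$. By (2), $yg\notin\operatorname{cl}\mathcal O$. Thus the complements of the closed sets $y^{-1}\operatorname{cl}C$, $y\in\mathcal O$, cover $\partial B$. By compactness, those with $y$ in some finite set $F\subset\mathcal O$ already do so. We may assume $e\in F$.

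By (ii), choose $\delta$ with $F\delta\subset S$; in particular $\delta\in S$. For $y\in F$ we have $y\delta C\subset C$, that is, $\delta C\subset y^{-1}C$. Hence $\delta C$ misses $\partial B$. It is connected, and it contains $o$ because $\delta^{-1}\in\mathcal O$. Therefore
$$\delta C\subset\operatorname{int}B\subset C.\tag{3}$$

In particular, $C$ is relatively compact. The connected set $\operatorname{cl}S$ contains $e$ and $\delta$, and it maps $C$ into itself. By Lemma 2.2(i) and (3), each compact subset of $C$ is carried into the cell $\operatorname{int}B$ by a diffeomorphism of $C$. Theorem 2.1 now gives (iii).

If $G$ has finite semisimple center, then $T_j\subset G^-$ by construction, so $\delta\in G^-a^n$ for some $n$. By (3) and the choice of $B$, we get $a^n\operatorname{cl}\mathcal O\subset G^-Q$. Hence $\operatorname{cl}\mathcal O=(\operatorname{cl}\mathcal O)a^n\subset a^{-n}G^-Qa^n=G^-Q$. $\Box$

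The first consequence needs no assumption on the connected Lie group $G$.

**3.2 Theorem:** *Let $S$ be a connected open subsemigroup of $G$ with $e\in\operatorname{cl}S$. Then $S\cong M_P$ for some connected parabolic subgroup $P$ of $G/R$. Moreover, $S$ contains a translate $K\delta$ of a maximal compact subgroup $K$ of $\pi^{-1}(P)$, and the inclusion $K\delta\subset S$ is a homotopy equivalence.*

**Proof:** Regular elements are dense in $G/R$, so some $a\in S$ satisfies (A). We apply Lemma 2.2 to right translations, first with $T=\operatorname{cl}S\subset\Gamma(S)$ and then with the sets $T_j$. This gives
$$S\preceq\mathcal O_0\preceq\dots\preceq\mathcal O_l=\mathcal O.$$
The set $\mathcal O$ is a principal $Q$-bundle over a cell. Let $K$ be a maximal compact subgroup of $Q$ and put $P=\pi(Q)$. Then $\mathcal O\cong M_P$ by Lemma 2.3, and $K\subset\mathcal O$ is a homotopy equivalence.

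Choose $\delta$ as in Lemma 3.1(ii) with $K\delta\subset S$. Both $K\delta\subset\mathcal O$ and $S\subset\mathcal O$ are homotopy equivalences, hence so is $K\delta\subset S$. $\Box$

**3.3 Remark:** By the argument of Lemma 2.6, the theorem applies to the interior of the reachable set from $e$ of any invariant system whose vector fields generate $\mathfrak g$. The condition $e\in\operatorname{cl}S$ cannot be omitted: in $\mathbb R^n$, the set $\{x_1>1\}\setminus F$ is an open semigroup for every closed $F\subset\{x_1\leq2\}$.

We come to the main theorem. The interior of a control set is an intersection of two reachable sets, so it is not enough to know the topology of each of them. Part (iv) of the Fundamental Lemma lets us enlarge either one without moving the other.

**3.4 Theorem:** *Let $G$ be a connected Lie group with finite semisimple center, and let $\Sigma_G$ satisfy the LARC. Let $\mathcal C$ be a control set and $x\in\operatorname{int}\mathcal C$.*

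*(i) Among the connected $\varphi$-invariant subgroups of $G/R$ contained in $\pi(x^{-1}\mathcal A(x))$ there is a largest one, $P$. It is a connected parabolic subgroup.*

*(ii) The sets $\operatorname{int}\mathcal C$, $\mathcal A(x)$ and $\mathcal A^*(x)$ are diffeomorphic to $M_P$. The inclusions of the first in the other two are homotopy equivalences.*

**Proof:** Connected semisimple subgroups of $\widehat G$ lie in $G$, so $\widehat G$ has finite semisimple center. On $G/R$, the flow $\varphi_t$ is conjugation by a one-parameter subgroup $\exp(t\bar X)$. The homomorphism $\widehat\pi(g,t)=\pi(g)\exp(t\bar X)$ identifies $G/R$ with the quotient of $\widehat G$ by its radical.

We replace the semigroup $S$ of Lemma 2.6 by its conjugate $x^{-1}Sx$, keeping the same letter. Then $e\in S\cdot e$, so $a=\exp(\tau X)\in S$ for some $\tau>0$. The subgroups associated with $a$ satisfy $\widehat G^\pm\subset G$ and $\exp(\mathbb RX)\subset\widehat G^0$.

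Apply Lemma 3.1 in $\widehat G$ to $(S,a)$ and to $(S^{-1},a^{-1})$, and mark the resulting objects with $+$ and $-$ respectively. The sets $\mathcal O_j^\pm$ are right-invariant under $\widehat G^\pm$ and $\widehat G^0$, while $T_j^\pm\subset\widehat G^\mp$. Since $a\in Q^\pm$, the elements $\delta$ of Lemma 3.1(ii) lie in $Q^\pm$. We write $C^\pm=\mathcal O^\pm/Q^\pm$, with base points $o^\pm$.

**Step 1:** *Enlarging the control set.*

We have $\mathcal O_0^\pm=S^{\pm1}\exp(\mathbb RX)$. By Lemma 2.6,
$$\mathcal O_0^+\cap G=x^{-1}\mathcal A(x),\qquad\mathcal O_0^-\cap G=x^{-1}\mathcal A^*(x).$$
Right translation by an element of $T_j^+\subset\widehat G^-$ maps both $G$ and $\mathcal O_0^-$ onto themselves. Lemma 2.2 therefore gives
$$\mathcal O_j^+\cap\mathcal O_0^-\cap G\ \preceq\ \mathcal O_{j+1}^+\cap\mathcal O_0^-\cap G.$$
Likewise, the elements of $T_j^-\subset\widehat G^+$ preserve $\mathcal O^+\cap G$, so we can next enlarge $\mathcal O_0^-$. Altogether,
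$$x^{-1}\operatorname{int}\mathcal C\ \preceq\ D:=\mathcal O^+\cap\mathcal O^-\cap G,\qquad\mathcal O_0^\pm\cap G\ \preceq\ \mathcal O^\pm\cap G.\tag{4}$$

**Step 2:** *The set $D$ is a principal bundle over $C^+\times C^-$.*

Put $\widehat L=Q^+\cap Q^-$ and $L=\widehat L\cap G$. The $\widehat G$-orbit of $(o^+,o^-)$ in $\widehat G/Q^+\times\widehat G/Q^-$ is open, because $\mathfrak q^++\mathfrak q^-=\widehat{\mathfrak g}$. It equals the $G$-orbit, because $\exp(\mathbb RX)\subset\widehat L$. A pair $(yo^+,zo^-)$ belongs to it exactly when $z^{-1}y\in Q^-Q^+$.

Let $y\in\operatorname{cl}\mathcal O^+$ and $z\in\mathcal O^-$. Lemma 3.1(ii) gives $z\in S^{-1}Q^-$. By (2) and Lemma 3.1(iv),
$$z^{-1}y\in Q^-S\operatorname{cl}\mathcal O^+\subset Q^-\mathcal O^+\subset Q^-\widehat G^-Q^+=Q^-Q^+.$$
Thus
$$\operatorname{cl}C^+\times C^-\ \subset\ G\cdot(o^+,o^-)\cong G/L.\tag{5}$$
The set $D$ is the preimage of $C^+\times C^-$ under $G\to G/L$. Hence $D\cong C^+\times C^-\times L$. In the same way, $\mathcal O^\pm\cap G\cong C^\pm\times(Q^\pm\cap G)$.

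**Step 3:** *Assertion (ii) holds with $P=\widehat\pi(Q^+)$.*

By (5), the cell $C^-$ is an open subset of the orbit $Q^+o^-\cong Q^+/\widehat L$. A compact subset of this orbit lies in $F^{-1}o^-$ for some compact $F\subset Q^+\subset\mathcal O^+$. Choose $\delta\in Q^+$ with $F\delta\subset S$. Then
$$F^{-1}o^-\subset\delta S^{-1}o^-\subset\delta C^-.$$
By Theorem 2.1, $Q^+/\widehat L$ is a cell. By symmetry, so is $Q^-/\widehat L$.

It follows from (M) and Lemma 2.3 that the groups $\widehat L$, $Q^+$, $Q^-$ and $\widehat\pi^{-1}(P)$ are connected and share a maximal compact subgroup $K$. It lies in $G$, since $\widehat G/G=\mathbb R$. Each of the four groups is the semidirect product of its intersection with $G$ and $\exp(\mathbb RX)$. So the groups $L$, $Q^\pm\cap G$ and $\pi^{-1}(P)$ are also connected, with maximal compact subgroup $K$.

By Step 2, the sets $D$ and $\mathcal O^\pm\cap G$ are diffeomorphic to $M_P$, and the inclusion of $K$ in each of them is a homotopy equivalence. Together with (4), this proves (ii).

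**Step 4:** *The group $P$ is the one described in (i).*

Put $V=\widehat\pi(\mathcal O_0^+)=\mathcal O(\widehat\pi(S),\widehat\pi(a))$. The element $\bar X$ lies in the image of $\widehat{\mathfrak g}^0\cap\mathfrak g$, and $\mathcal O^+_0\cap G$ is right-invariant under the corresponding subgroup. Therefore $V=\pi(x^{-1}\mathcal A(x))$.

The closed semigroup $\Gamma(V)$ contains the connected parabolic subgroup $P_0=\widehat\pi(\widehat G^{+,0})$. As $G/R$ has finite center, $G/R=K_0P_0$ for a compact subgroup $K_0$. Hence $\Gamma(V)=(\Gamma(V)\cap K_0)P_0$. A closed subsemigroup of a compact group is a group, so $\Gamma(V)$ is a group. By Lemma 3.1(i) and induction,
$$\widehat\pi(\mathcal O_j^+)=V\quad\text{for all }j.\tag{6}$$

In particular $VP=V$, so $P\subset Q(V)\subset V\subset\widehat\pi(\widehat G^-)P$. The set $Q(V)/P$ is compact, and $\widehat\pi(a)$ maps it onto itself. By Lemma 2.3(i) it is a point, so $P=Q(V)$. This group is $\varphi$-invariant because it contains $\exp(\mathbb R\bar X)$. By (1), it contains every connected $\varphi$-invariant subgroup that lies in $V$. $\Box$

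We now show that no parabolic subgroup can be removed from the list.

**3.5 Proposition:** *Let $G$ have finite semisimple center. Every connected parabolic subgroup $P$ of $G/R$ arises in Theorem 3.4, with $x=e$ and $\Omega$ a closed ball.*

**Proof:** Choose a hyperbolic element $H\in\mathfrak g/\mathfrak r$ such that $\mathfrak p$ is the sum of the eigenspaces of $\operatorname{ad}(H)$ with nonnegative eigenvalues. Let $\varphi_t$ be conjugation by $\exp(t\widetilde H)$, where $\widetilde H\in\mathfrak g$ lifts $H$, and let the $Y^j$ form a basis of $\mathfrak g$. The points near $e$ are mutually reachable, so $e$ is interior to a control set. The associated parabolic subgroup $P'$ contains $P=\widehat\pi(\widehat G^{+,0})$.

The map $g\mapsto\pi(g)o\in(G/R)/P$ sends trajectories of $\Sigma_G$ to trajectories of the vector fields induced by $\widetilde H+\sum u_jY^j$. For $u=0$, the point $o$ is a hyperbolic sink. Choose a closed ball $B$ around $o$, inside its basin, on whose boundary this vector field points strictly inward.

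If $\Omega$ is small, $B$ is positively invariant for all controls. Then $P'o\subset\pi(\mathcal A(e))o\subset B$. Since $P'o$ is invariant under $\exp(\mathbb RH)$, it reduces to $o$. Thus $P'=P$. $\Box$

**3.6 Corollary:** *Let $G$ have finite semisimple center, let $r$ be the real rank of $G/R$, and consider linear systems on $G$ satisfying the LARC.*

*(i) Up to diffeomorphism, the interiors of their control sets are exactly the manifolds $M_P$. There are at most $2^r$ of these.*

*(ii) If $G/R$ is compact, and in particular if $G$ is solvable, the interior of every control set is diffeomorphic to $G$.*

*(iii) Let the control range increase with a parameter $\rho$ in an interval, and let a fixed point $x$ be interior to a control set $\mathcal C_\rho$ for all $\rho$. Then the interval splits into at most $r+1$ subintervals on which the diffeomorphism type of $\operatorname{int}\mathcal C_\rho$ is constant.*

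**Proof:** Part (i) combines Theorem 3.4 and Proposition 3.5. In (ii), the only connected parabolic subgroup is $G/R$. In (iii), Theorem 3.4(i) shows that $P$ increases with $\rho$. $\Box$

On semisimple groups no enlargement takes place, and the description can be made more precise. Let $\mathbb D^k$ be the closed unit ball of $\mathbb R^k$.

**3.7 Theorem:** *In Theorem 3.4, assume that $G$ is semisimple with finite center, and put $k=\dim G/P$. There is a closed connected subgroup $L$, whose Lie algebra is a reductive Levi factor of $\mathfrak p$, with the following properties.*

*(i) $\operatorname{int}\mathcal C$ is invariant under right translations by $L$, and it is equivariantly diffeomorphic to $\mathbb R^{2k}\times L$.*

*(ii) $\Sigma_G$ is controllable if and only if $\operatorname{int}\mathcal C$ has the homotopy type of $G$.*

*(iii) If $x=e$ and $e\in\operatorname{int}\mathcal A_t(e)$ for all $t>0$, then $\mathcal C$ itself is equivariantly homeomorphic to $\mathbb D^k\times\mathbb R^k\times L$.*

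**Proof:** We keep the notation of the proof of Theorem 3.4. The kernel of $\widehat\pi$ is now a central one-parameter subgroup, so it lies in $\widehat G^0$. By (6) and its counterpart for $S^{-1}$, we get $\mathcal O^\pm=\mathcal O_0^\pm$. Hence $D=x^{-1}\operatorname{int}\mathcal C$.

Choose a Cartan decomposition, with compact part $\mathfrak k$, and a Weyl chamber whose closure contains the hyperbolic part of $\bar X$. The Lie algebras of $Q^+\cap G=P$ and $Q^-\cap G$ are then standard parabolic subalgebras $\mathfrak p_\Theta$ and $\mathfrak p^-_{\Theta'}$, for sets $\Theta,\Theta'$ of simple roots. The number $d(\Theta)=\dim(\mathfrak k\cap\mathfrak p_\Theta)$ is strictly increasing in $\Theta$.

The maximal compact subgroups of $P$, $Q^-\cap G$ and $L$ have dimensions $d(\Theta)$, $d(\Theta')$ and $d(\Theta\cap\Theta')$. These are equal by Step 3, so $\Theta=\Theta'$ and $\mathfrak l=\mathfrak p_\Theta\cap\mathfrak p_\Theta^-$. Step 2 now gives (i).

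If $\operatorname{int}\mathcal C$ has the homotopy type of $G$, then $d(\Theta)=\dim\mathfrak k$. So $L=G$, and $\operatorname{int}\mathcal C=G$ by (i). The converse is clear, and (ii) follows.

For (iii), Lemma 2.6 and (5) show that $\mathcal C$ is a principal $L$-bundle over $\operatorname{cl}C^+\times C^-$. It remains to prove that $\operatorname{cl}C^+$ is a closed ball. We use a contracting flow, as in [10].

By Lemma 3.1, $\operatorname{cl}C^+$ is a compact subset of $\widehat G^-o^+$. The map $Y\mapsto\exp(Y)o^+$ identifies this orbit with the nilpotent radical of $\mathfrak p_\Theta^-$. There $\exp(tX)$ acts as a contracting linear flow $\psi_t$. The sets $\mathcal A_t(e)$ increase with $t$, so the hypothesis gives $\exp(tX)\in S$ for all $t>0$. By (2),
$$\psi_t(\operatorname{cl}C^+)\subset C^+\qquad(t>0).$$

Choose a Euclidean norm that decreases strictly along nonzero orbits. For each unit vector $v$ there is a number $t(v)$ such that $\psi_tv\notin\operatorname{cl}C^+$ for $t<t(v)$ and $\psi_tv\in C^+$ for $t>t(v)$. Both conditions are open in $v$, so $t(v)$ is continuous. The map $\psi_sv\mapsto\psi_{s+t(v)}v$ for $s\geq0$, extended by $0\mapsto0$, is a homeomorphism from $\mathbb D^k$ onto $\operatorname{cl}C^+$. $\Box$

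**3.8 Remark:** The hypothesis of (iii) holds under the ad-rank condition [5]. The group $L$ contains the group $(Z_H)_0$ of [3], the connected centralizer of the hyperbolic part of the drift, and it may be larger. For $G=\mathrm{SL}(n,\mathbb R)$, the compact groups that occur are $\mathrm{SO}(n_1)\times\dots\times\mathrm{SO}(n_j)$ with $n_1+\dots+n_j=n$. In the example on $\mathrm{SL}(2,\mathbb R)$ in [3], the control set around the identity is homeomorphic to $[0,1]\times\mathbb R^2$.

## 4 Examples

### 4.1 A system for which the enlargement is needed

Let $V$ be the space of symmetric $2\times2$ matrices, and let $G=\mathrm{SL}(2,\mathbb R)\ltimes V$ for the action $v\mapsto gvg^T$. Put $H=\operatorname{diag}(1,-1)$ and $v_0=\operatorname{diag}(-1,\tfrac13)$. Consider the linear system
$$\dot g=(H+U)g-gH,\qquad\dot v=(H+U)v+v(H+U)^T-v+Z.$$
The controls $(U,Z)\in\mathfrak{sl}(2,\mathbb R)\times V$ are subject only to the condition that $E=I+Z-Uv_0-v_0U^T$ be positive semidefinite.

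The identity is interior to a control set. Since $U$ is unrestricted, $P=\mathrm{SL}(2,\mathbb R)$, and Theorem 3.4 shows that the interior of this control set is diffeomorphic to $S^1\times\mathbb R^5$.

Put $\xi=(g^T)^{-1}e_2$ and $q=\xi^T(v+v_0)\xi$. Direct differentiation gives $\dot q=-3q+\xi^TE\xi$, and $q=\tfrac13$ at the identity. Thus $q>0$ on $\mathcal A(e)$, and $\mathcal A(e)\neq G$.

The group $Q(\mathcal A(e))$ contains the unstable line in $V$, and $V$ is irreducible. If this group projected onto $P$, it would equal $G$, which is impossible. So the group $Q$ of the Fundamental Lemma is strictly larger than the connected symmetry group of the reachable set.

### 4.2 Simple groups with infinite center

The proof of Theorem 3.4 needs each $\sigma_j$ to lie in $\widehat G^\mp$, and this is one of the places where the center enters. The next result shows that the restriction is not an artifact of the proof.

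**4.1 Theorem:** *Let $Z$ be a connected finite polyhedron embedded in an open hemisphere of $S^{d-1}$, with $d\geq3$. Let $G$ be the universal covering of $\mathrm{SO}_0(2,d)$. There is a linear system on $G$, with compact convex control range and control vectors spanning $\mathfrak g$, such that $Z$ is a retract of the control set $\mathcal C$ around the identity, and also of $\operatorname{int}\mathcal C$.*

**Proof:** Equip $\mathbb C\oplus\mathbb R^d$ with the form $\langle(z,y),(z',y')\rangle=y\cdot y'-\operatorname{Re}(z\bar z')$. Its null rays are spanned by the vectors $(\mathrm e^{i\theta},\omega)$ with $\omega\in S^{d-1}$. The group $G$ acts on the universal covering $\mathbb R\times S^{d-1}$ of the space of null rays.

For $p\in S^{d-1}$, define $N_p\in\mathfrak g$ by
$$N_pv=\langle v,(i,0)\rangle\,(1,p)-\langle v,(1,p)\rangle\,(i,0).$$
It induces the vector field
$$\dot\theta=1-(\omega\cdot p)\cos\theta,\qquad\dot\omega=-\sin\theta\,\bigl(p-(\omega\cdot p)\,\omega\bigr).$$
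We have $\dot\theta^2-|\dot\omega|^2=(\cos\theta-\omega\cdot p)^2$, so $|\dot\omega|\leq\dot\theta$. Moreover, $\dot\theta>0$ except at the points $(j\pi,(-1)^jp)$, $j\in\mathbb Z$.

Let $O\subset S^{d-1}$ be an open neighborhood of $Z$ with a retraction $\varrho:O\to Z$. Choose a smooth function $f$ on $S^{d-1}$ with
$$f>0\text{ on }Z,\qquad f\leq0\text{ outside }O,\qquad|f|<1,\qquad|\nabla f|<1.$$
Let $\Lambda\subset\mathfrak g$ consist of the elements along whose vector fields, for both signs, the derivative of $\theta\pm f(\omega)$ is positive on the compact hypersurface $\theta\pm f(\omega)=0$. This set is open and convex. It contains $N_p$ for every $p\in Z$: the derivatives in question are at least $(1-|\nabla f|)\dot\theta$, and the zeros of $\dot\theta$ lie on neither hypersurface.

Fix $p_0\in Z$. Choose a compact convex set $\Omega\subset\Lambda-N_{p_0}$ whose interior contains $N_p-N_{p_0}$ for all $p\in Z$. Consider the linear system in which $\varphi_t$ is conjugation by $\exp(tN_{p_0})$ and the control $u\in\Omega$ acts as a right-invariant vector field.

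The subgroup $\mathrm{Spin}(d)\subset G$ rotates $\omega$ and fixes $\theta$. Since a hemisphere is contractible, there is a continuous map $p\mapsto k_p\in\mathrm{Spin}(d)$ on $Z$ with $k_pp_0=p$ and $k_{p_0}=e$. As $\operatorname{Ad}(k_p)N_{p_0}=N_p$, the point $k_p$ is an equilibrium for the control $N_p-N_{p_0}\in\operatorname{int}\Omega$. The control vectors span $\mathfrak g$, so $k_p$ has a neighborhood of mutually reachable points. Since $Z$ is connected, all the points $k_p$ lie in the interior of one control set $\mathcal C$.

The point $m=(0,p_0)$ is fixed by $\exp(tN_{p_0})$. Hence $g\mapsto gm$ sends trajectories of the system to trajectories of the vector fields $N_{p_0}+u\in\Lambda$. For these, $\{\theta>-f(\omega)\}$ is positively invariant and $\{\theta<f(\omega)\}$ is negatively invariant. Both sets contain $m$. Since $\mathcal C=\operatorname{cl}\mathcal A(e)\cap\mathcal A^*(e)$,
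$$\mathcal Cm\subset\{-f(\omega)\leq\theta<f(\omega)\}\subset\mathbb R\times O.$$
Therefore $g\mapsto\varrho(\omega(gm))$ is a continuous map $\mathcal C\to Z$. It sends $k_p$ to $p$, which proves the theorem. $\Box$

**4.2 Remark:** Every finite polyhedron embeds in a hemisphere of sufficiently large dimension. Taking $d=3$ and $Z$ a figure eight gives a control set with nonabelian fundamental group on the universal covering of $\mathrm{SO}_0(2,3)$. It does not have the homotopy type of any Lie group.
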